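\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{Diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Closed-Form Multiplicative Updates for NMF with any $\beta$-Divergence under Overlapping Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative updates (MU) are a standard tool for nonnegative matrix factorization with the $\beta$-divergence ($\beta$-NMF). Leplat, Gillis and Idier obtained monotone MU that preserve disjoint equality constraints with positive coefficients. Their theory requires $\beta<2$, and gives closed forms only for some values of $\beta$. In this paper, we remove these restrictions. We construct a majorizer that leads to one closed-form update for every real $\beta$, every penalty in their class, and every system of linear equality constraints with a positive solution. The Lagrange multipliers are unique. A Newton scheme computes them in an explicit number of steps that does not deteriorate when entries of the updated factor approach zero, and its output is exactly feasible and decreases the objective. We also give conditions for the whole sequence of iterates to converge to a KKT point. We showcase the framework on (1)~sum-to-one constraints, where we disprove the monotonicity of an update left open by these authors, (2)~prescribed row and column sums, and (3)~overlapping $\ell_p$-norm constraints.
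\end{abstract}
\textbf{Keywords}: nonnegative matrix factorization, $\beta$-divergences, overlapping constraints, majorization-minimization, Newton's method

\section{Introduction}

Nonnegative matrix factorization (NMF) looks for $W\in\R_+^{F\times K}$ and $H\in\R_+^{K\times N}$ whose product is close to a data matrix $V\in\R_+^{F\times N}$. In $\beta$-NMF, the error is $D_\beta(V|WH)=\sum_{f,n}d_\beta(V_{fn}|[WH]_{fn})$, where
\[
d_\beta(v|w)=\frac{v^\beta}{\beta(\beta-1)}+\frac{w^\beta}{\beta}-\frac{vw^{\beta-1}}{\beta-1},
\]
extended by continuity to $\beta\in\{0,1\}$. We take $V>0$ when $\beta\le0$. The usual algorithm updates $W$ and $H$ in turn with multiplicative updates (MU) \cite{LS,FI}.

Many models add equality constraints and penalties. Leplat, Gillis and Idier \cite{LGI} handle them by minimizing a separable majorizer with Lagrange multipliers. Their main result \cite[Propositions 1--3]{LGI} states that the multipliers are unique, that the resulting update is positive, feasible and monotone, and that Newton's method converges quadratically when started to the right of each multiplier. It has three limitations.
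\begin{itemize}
\item The constraints must have positive coefficients and be disjoint, so that the multipliers decouple. Overlapping constraints, and the uniqueness of their multipliers, are left open in \cite[Section 6]{LGI}.
\item It requires $\beta<2$. Within this range, closed forms are given for $\beta\le1$ and $\beta\in\{\frac54,\frac43,\frac32\}$, and only for $\beta\in\{0,1,\frac32\}$ when the penalty needs a quadratic majorizer. For $\beta\in(1,2)$, a footnote in Section~3 of the corrected arXiv version discusses a simpler update that was monotone in the experiments, and suggests justifying it by majorizing the majorizer.
\item The number of Newton steps is not bounded, and feasibility and monotonicity are guaranteed only in the limit of these steps.
\end{itemize}

Later works treat special cases. Marmin, Goulart and F\'evotte \cite{MGF} allow every $\beta$ for norm constraints that can be eliminated by rescaling the factors. Perraudin et al.\ \cite{PTHO} and Hien, Leplat and Gillis \cite{HLG} treat penalties and simplex constraints for $\beta=1$. For $\beta=1$ and fixed $W$, Clerc et al.\ \cite{CMPS} combine the MU with a Bregman projection onto a set that is convex in $\log H$, and point out that this projection can be hard to compute beyond the simplex. We know of no earlier closed-form monotone MU for general linear constraints and general $\beta$.

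\paragraph{Outline and contribution}
Section~\ref{sec:frame} develops a framework for all $\beta\in\R$ and for linear constraints with arbitrary supports and signs.
\begin{itemize}
\item First, we majorize the standard majorizer using a chord of a power function (Proposition~\ref{p:maj}). Each entry is then updated by solving a quadratic equation, whatever $\beta$ and the penalty.
\item Second, we show that the multipliers are unique and bounded in terms of the gradient and the constraint matrix alone, and that the objective decreases (Proposition~\ref{p:mu}).
\item Third, we compute the update to relative accuracy $\varepsilon$ in every entry with $2m+6+\lceil\log_2\log_2(1/\varepsilon)\rceil$ linear solves. The explicit integer $m$ does not involve the smallest entry of the updated factor. The output is exactly feasible and achieves a fraction $1-\varepsilon$ of the guaranteed decrease (Proposition~\ref{p:newton}).
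\item Finally, we give conditions for convergence to a KKT point, without bounding the entries of the factors away from zero (Proposition~\ref{p:conv}).
\end{itemize}
Propositions~\ref{p:maj}--\ref{p:newton} form our main result. Section~\ref{sec:simplex} treats sum-to-one constraints, and shows that the update of the footnote fails to be monotone for every $\beta\in(1,2)$, even if its exponent is reduced. Section~\ref{sec:transport} treats row and column sums, and Section~\ref{sec:power} extends the framework to nonlinear constraints.

\section{General framework for $\beta$-NMF under arbitrary linear equality constraints and penalization}\label{sec:frame}

We minimize $\Psi(W,H)=D_\beta(V|WH)+\lambda_1\Phi_1(W)+\lambda_2\Phi_2(H)$, where $\lambda_1,\lambda_2\ge0$, under linear constraints on each factor. The two subproblems are exchanged by transposition, so we fix $W>0$. Viewing $H$ as a vector $h\in\R^Q$ with $Q=KN$, we consider
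\begin{equation}\label{e:prob}
\min_{h\ge0}\ \psi(h):=D_\beta(V|WH)+\lambda\Phi(h)\quad\text{such that}\quad Ah=c .
\end{equation}
Here $A\in\R^{J\times Q}$ is arbitrary. After deleting redundant rows, it has rank $J$. The current iterate $\widetilde H$, written as a vector $y$, is positive and feasible. We write the next iterate as $y\odot x$, where $\odot$ is the entrywise product. Powers, quotients and maxima of vectors are also entrywise, and $\one$ is the all-ones vector. The penalties are those of \cite[Assumption 1]{LGI}.

\begin{assumption}\label{a:phi}
The function $\Phi$ is bounded below, and for each $y>0$ there is $L\in\R_+^Q$ such that
\[
\Phi(h)\le\Phi(y)+\nabla\Phi(y)^T(h-y)+\sum_q\frac{L_q}{2}(h_q-y_q)^2\quad\text{for all }h>0.
\]
\end{assumption}

As noted in \cite{LGI}, letting $h_q\to\infty$ shows that $L_q=0$ implies $\partial_q\Phi(y)\ge0$.

\subsection{A separable majorizer with a closed-form minimizer}

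Define the following vectors of $\R^Q$:
\[
C=W^T\big(V\odot(W\widetilde H)^{.(\beta-2)}\big),\quad D=W^T(W\widetilde H)^{.(\beta-1)},\quad P=\lambda\nabla\Phi(y),\quad E=\lambda L\odot y .
\]
Then $C\ge0$, $D>0$, and $g:=\nabla\psi(y)=D-C+P$. Let
\[
(\theta,\eta)=\begin{cases}
\big(0,\ \frac1{2-\beta}\big)&\text{if }\beta\le1,\\
(\beta-1,\ 1)&\text{if }1<\beta<2,\\
\big(1,\ \frac1{\beta-1}\big)&\text{if }\beta\ge2 .
\end{cases}
\]
F\'evotte and Idier \cite{FI} bound the convex part of $d_\beta(v|\cdot)$ by Jensen's inequality and the concave part by its tangent. Together with Assumption~\ref{a:phi}, this gives the majorizer used in \cite{LGI}. In integral form, it reads
\begin{equation}\label{e:FI}
\psi(y\odot x)-\psi(y)\le\sum_qy_q\int_1^{x_q}\Big(D_qu^{\theta/\eta}-C_qu^{(\theta-1)/\eta}+P_q+E_q(u-1)\Big)\,du
\end{equation}
for all $x>0$. In general, the integrand has no closed-form inverse. To replace it, let $r_q=C_q/D_q$ and
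\[
\alpha_q=\frac{1-r_q^\theta}{1-r_q}\quad\text{if }0<\theta<1\text{ and }r_q\ne1,\qquad\alpha_q=\theta\quad\text{otherwise.}
\]
We have $\alpha_q\in[0,1]$, and $\alpha_q=0$ only if $\theta=0$. Choose $a,b\in\R^Q$ such that
\begin{equation}\label{e:ab}
a_q\ge\alpha_qD_q+E_q,\qquad b_q\ge(1-\alpha_q)C_q,\qquad b_q>0,
\end{equation}
and set
\[
\varphi_q(u)=a_q\big(u^{1/\eta}-1\big)+b_q\big(1-u^{-1/\eta}\big),\qquad
G(x)=\sum_qy_q\int_1^{x_q}\big(g_q+\varphi_q(u)\big)\,du .
\]

\begin{proposition}\label{p:maj}
For every $\beta\in\R$ and $x>0$, we have $\psi(y\odot x)\le\psi(y)+G(x)$, with equality at $x=\one$.
\end{proposition}

\begin{proof}
We drop the index $q$ and put $z=u^{1/\eta}$. It suffices to show that $g+\varphi(u)$ minus the integrand of \eqref{e:FI} is nonnegative for $u\ge1$ and nonpositive for $u\le1$. Increasing $a$ or $b$ preserves this property, so we may take $a=\alpha D+E$ and $b=(1-\alpha)C$. Since
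\[
D-C+\alpha D(z-1)+(1-\alpha)C\Big(1-\frac1z\Big)=\Big(\alpha+\frac{1-\alpha}z\Big)(Dz-C),
\]
the difference equals
\[
D\,(z-r)\,\xi(1/z)+E\,(z-u),\qquad\text{where }\ \xi(w)=\alpha+(1-\alpha)w-w^{1-\theta}.
\]
The second term has the required sign because $0<\eta\le1$. For the first term, we need
\begin{equation}\label{e:chord}
(z-1)(z-r)\,\xi(1/z)\ge0 .
\end{equation}
If $\theta\in\{0,1\}$, then $\xi=0$. Let $0<\theta<1$ and $r\notin\{0,1\}$. The function $\xi$ is convex and $\xi(1)=0$. Moreover $\xi(1/r)=0$, since $\alpha r+1-\alpha=r^\theta$. Hence $\xi(1/z)$ is nonpositive for $z$ between $1$ and $r$, and nonnegative elsewhere. The same is true of $(z-1)(z-r)$, which proves \eqref{e:chord}. The cases $r\in\{0,1\}$ follow by continuity in $r$.
\end{proof}

The equation $\varphi_q(u)=s$ is the quadratic equation $a_qz^2+(b_q-a_q-s)z-b_q=0$ in $z=u^{1/\eta}$. The inverse of the increasing function $\varphi_q$ is therefore
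\begin{equation}\label{e:X}
X_q(s)=\left(\frac{2b_q}{b_q-a_q-s+T_q(s)}\right)^{\eta},\qquad T_q(s)=\sqrt{(b_q-a_q-s)^2+4a_qb_q}.
\end{equation}
Its domain is $\R$ if $a_q>0$, and $(-\infty,b_q)$ if $a_q=0$. Differentiation gives
\begin{equation}\label{e:der}
X_q'=\frac{\eta X_q}{T_q}>0,\qquad|T_q'|\le1,\qquad\big|(\log X_q')'\big|=\frac{|\eta-T_q'|}{T_q}\le\frac2{T_q}.
\end{equation}
For $s\in\R^Q$, we write $X(s)=(X_q(s_q))_q$. When $\eta=1$, $G$ has the logarithmic-quadratic form found in \cite{ATB} and \cite[Section 4]{LGI}. The new ingredient is the choice of $\alpha_q$.

\subsection{Lagrange dual variables for overlapping constraints}

Our update is
\begin{equation}\label{e:MU}
\boxed{\ y^+=y\odot X(A^T\mu-g),\quad\text{with }\mu\in\R^J\text{ such that }Ay^+=c.\ }
\end{equation}
To control $\mu$, we use a constant that depends on $A$ only. Call $B\subseteq\{1,\dots,Q\}$ a basis if the submatrix $A_B$ formed by these columns is square and invertible, and let
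\[
\chi=\max_{B\text{ basis}}\ \max_q\ \|A_B^{-1}A_q\|_1\ \ge1 .
\]
For $\omega>0$ and $\Omega=\diag(\omega)$, the matrix $\Pi_\omega=A^T(A\Omega A^T)^{-1}A\Omega$ is the orthogonal projector onto the range of $A^T$ for the inner product $v^T\Omega v'$. A classical result, recalled in Appendix~\ref{app}, states that
\begin{equation}\label{e:chi}
\|\Pi_\omega v\|_\infty\le\chi\|v\|_\infty\quad\text{for all }\omega>0\text{ and }v\in\R^Q.
\end{equation}
(If there are no constraints, take $\Pi_\omega=0$ and $\chi=1$.) Let
\[
\delta=\min_\mu\|g-A^T\mu\|_\infty\le\|g\|_\infty .
\]
For later use, we study \eqref{e:MU} with $g$ replaced by $tg$, where $t\in[0,1]$.

\begin{proposition}\label{p:mu}
Let $\beta\in\R$, and let $a,b$ satisfy \eqref{e:ab}.
\begin{enumerate}
\item For each $t\in[0,1]$, the equation $A\big(y\odot X(A^T\mu-tg)\big)=c$ has exactly one solution $\mu(t)$ in its domain. In particular, \eqref{e:MU} defines a unique point $y^+=y\odot x^\star$, which is positive and feasible.
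\item The vector $x^\star$ minimizes $G$ over $\{x>0: A(y\odot x)=c\}$. With $\Delta=-G(x^\star)$,
\begin{equation}\label{e:dec}
\psi(y)-\psi(y^+)\ge\Delta\ge2\sum_q\sqrt{a_qb_q}\,\Big(\sqrt{y_q^+}-\sqrt{y_q}\Big)^2,
\end{equation}
and $\Delta>0$ unless $y$ is a KKT point of \eqref{e:prob}.
\item The path $s(t)=A^T\mu(t)-tg$ satisfies $s(0)=0$ and $\|s(t)-s(t')\|_\infty\le2\chi\delta|t-t'|$. Moreover, $\|A^T\mu(1)\|_\infty\le\chi\|g\|_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Item 1.} Let $G_t$ be $G$ with $g$ replaced by $tg$. It is a sum of strictly convex functions of one variable. Each of them tends to $+\infty$ at $0$, because $b_q>0$ and $1/\eta\ge1$. Each also tends to $+\infty$ at $+\infty$. This is clear if $a_q>0$. If $a_q=0$, then $\alpha_q=E_q=0$, so $P_q\ge0$ and $g_q>-C_q\ge-b_q$. The derivative then tends to $y_q(tg_q+b_q)>0$.

Hence $G_t$ has a unique minimizer on $\{x>0: A(y\odot x)=c\}$, a set that contains $\one$. By convexity, a point $x$ of this set is the minimizer if and only if $tg+\varphi(x)=A^T\mu$ for some $\mu$, that is, $x=X(A^T\mu-tg)$. This $\mu$ is unique because $A$ has rank $J$.

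\emph{Item 2.} The first claim was just proved, and the first inequality in \eqref{e:dec} is Proposition~\ref{p:maj}. Since $g+\varphi(x^\star)=A^T\mu(1)$, every $x>0$ with $A(y\odot x)=c$ satisfies
\begin{equation}\label{e:gap}
G(x)-G(x^\star)=\sum_qy_q\int_{x_q^\star}^{x_q}\big(\varphi_q(u)-\varphi_q(x_q^\star)\big)\,du .
\end{equation}
Taking $x=\one$ and integrating by parts gives $\Delta=\sum_qy_q\int_1^{x_q^\star}(u-1)\varphi_q'(u)\,du$. Now \eqref{e:dec} follows from $\varphi_q'(u)\ge2\sqrt{a_qb_q}/u$ and $u-1-\log u\ge(\sqrt u-1)^2$. If $\Delta=0$, then $x^\star=\one$, so $g=A^T\mu(1)$.

\emph{Item 3.} We have $\mu(0)=0$ because $X(0)=\one$. Subtract the equations for $t$ and $t'$. The mean value theorem gives $A\Omega(s(t)-s(t'))=0$, where $\omega_q=y_qX_q'(\sigma_q)$ for some $\sigma_q$ between $s_q(t)$ and $s_q(t')$. Thus $s(t)-s(t')$ is fixed by $I-\Pi_\omega$, which annihilates the range of $A^T$. Therefore
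\begin{equation}\label{e:path}
s(t)-s(t')=(t-t')(I-\Pi_\omega)(A^T\mu-g)\quad\text{for every }\mu\in\R^J .
\end{equation}
The Lipschitz bound follows from \eqref{e:chi}. Taking $t=1$ and $t'=0$ gives $A^T\mu(1)=\Pi_\omega g$, and \eqref{e:chi} yields the last claim.
\end{proof}

\subsection{Computing the Lagrange dual variables}

With overlapping constraints, the Newton iterates are no longer ordered, so the scalar argument of \cite{LGI} is not available. The Jacobian also becomes ill-conditioned when $y$ approaches a degenerate face of the feasible set. We therefore follow the path $s(t)$ by continuation \cite{OR}, and measure errors in the maximum norm, where \eqref{e:chi} removes the dependence on $y$. Constants such as $\chi$ play a similar role in linear programming \cite{VY}.

Algorithm~\ref{alg} describes the scheme. In line~4, $\mu^k$ is chosen so that $A(y\odot x^k)=c$. For $k>m$, the steps are ordinary Newton steps for \eqref{e:MU}.

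\begin{algorithm}[ht]
\caption{One MU under linear equality constraints}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A point $y>0$ with $Ay=c$, and integers $k_{\max}\ge m\ge1$.
\STATE Compute $g$, choose $a,b$ satisfying \eqref{e:ab}, and set $s^0=0$.
\FOR{$k=1:k_{\max}$}
\STATE $t_k\leftarrow\min(k/m,1)$, \quad $\Omega\leftarrow\diag\big(y\odot X'(s^{k-1})\big)$
\STATE Solve $A\Omega A^T\mu^k=c-A\big(y\odot X(s^{k-1})\big)+A\Omega\,(t_kg+s^{k-1})$.
\STATE $s^k\leftarrow A^T\mu^k-t_kg$, \quad $x^k\leftarrow X(s^{k-1})+X'(s^{k-1})\odot(s^k-s^{k-1})$
\ENDFOR
\RETURN $y\odot x^{k_{\max}}$
\end{algorithmic}
\end{algorithm}

Let $\tau=\frac14\min_q\min_{t\in[0,1]}T_q(s_q(t))$. It is positive by continuity, and $\tau\ge\frac12\min_q\sqrt{a_qb_q}$ by \eqref{e:X}.

\begin{proposition}\label{p:newton}
Let $m\ge\max(1,8\chi^2\delta/\tau)$. When $a>0$, this holds for every positive integer
\begin{equation}\label{e:m}
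m\ \ge\ \frac{16\,\chi^2\,\delta}{\min_q\sqrt{a_qb_q}} .
\end{equation}
Then Algorithm~\ref{alg} is well defined. For $k=m+j$ with $j\ge0$, the point $y\odot x^k$ is positive and satisfies the constraints exactly, and
\begin{equation}\label{e:rate}
\|A^T(\mu^k-\mu(1))\|_\infty\le\frac\tau\chi\,4^{-2^j},\qquad\max_q\left|\frac{y_qx_q^k}{y_q^+}-1\right|\le4^{-2^j}.
\end{equation}
If $j\ge m+6$, then also
\begin{equation}\label{e:fin}
\psi(y)-\psi(y\odot x^k)\ge-G(x^k)\ge\big(1-2^{-2^j}\big)\Delta .
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal I_q$ be the interval $s_q([0,1])+[-2\tau,2\tau]$. It lies in the domain of $X_q$: when $a_q=0$, $T_q(s)$ is the distance from $s$ to the endpoint $b_q$. By \eqref{e:der}, we have $T_q\ge2\tau$ on $\mathcal I_q$, so
\begin{equation}\label{e:lip}
\log X_q'\text{ is }(1/\tau)\text{-Lipschitz on }\mathcal I_q .
\end{equation}

\emph{Step 1: the error recursion.} Put $t_0=0$ and
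\[
e^k=s^k-s(t_k),\qquad d^k=s^{k-1}-s(t_k),\qquad f^k=d^k-\frac{X(s^{k-1})-X(s(t_k))}{X'(s^{k-1})} .
\]
The definition of $x^k$ gives
\begin{equation}\label{e:xerr}
x^k-X(s(t_k))=X'(s^{k-1})\odot(e^k-f^k).
\end{equation}
Both $y\odot x^k$ and $y\odot X(s(t_k))$ satisfy the constraints, so $A\Omega(e^k-f^k)=0$. Since $e^k$ is in the range of $A^T$, we obtain
\begin{equation}\label{e:rec}
e^k=\Pi_\omega f^k,\qquad\omega=y\odot X'(s^{k-1}).
\end{equation}
If $\|d^k\|_\infty\le\tau$, then \eqref{e:lip} gives
\begin{equation}\label{e:f}
|f_q^k|\le\int_0^{|d_q^k|}\big(\exp(u/\tau)-1\big)\,du\le(d_q^k)^2/\tau,
\end{equation}
and hence $\|e^k\|_\infty\le\chi\|d^k\|_\infty^2/\tau$.

\emph{Step 2: proof of \eqref{e:rate}.} By Proposition~\ref{p:mu} and the choice of $m$, we have $\|s(t_k)-s(t_{k-1})\|_\infty\le\tau/(4\chi)$. If $\|e^{k-1}\|_\infty\le\tau/(4\chi)$, then $\|d^k\|_\infty\le\tau/(2\chi)$, and Step~1 gives $\|e^k\|_\infty\le\tau/(4\chi)$. Since $e^0=0$, these bounds hold for all $k$. In particular $s^k_q\in\mathcal I_q$, so the algorithm is well defined.

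For $k\ge m$, we have $d^{k+1}=e^k$. Induction on $j$ then gives, for $k=m+j$,
\begin{equation}\label{e:d}
\|d^k\|_\infty\le\frac\tau\chi\,2^{-2^j},\qquad\|e^k\|_\infty\le\frac\tau\chi\,4^{-2^j},\qquad\|f^k\|_\infty\le\tau\,4^{-2^j}.
\end{equation}
This proves the first bound in \eqref{e:rate}. Write $s^\star=s(1)$. By \eqref{e:lip}, \eqref{e:xerr} and \eqref{e:d},
\begin{equation}\label{e:xk}
|x_q^k-x_q^\star|\le2\exp(1/2)\,4^{-2^j}\,\tau X_q'(s_q^\star).
\end{equation}
We have $\tau X_q'(s_q^\star)\le x_q^\star/4$ by \eqref{e:der}. The second bound in \eqref{e:rate} follows, and so does $x^k>0$.

We will also need that $x_q^k\in X_q(\mathcal I_q)$. By \eqref{e:lip},
\[
|X_q(s_q^\star\pm2\tau)-x_q^\star|\ge(1-\exp(-2))\,\tau X_q'(s_q^\star).
\]
This exceeds the bound \eqref{e:xk}, because $1-\exp(-2)>\frac12\exp(1/2)$.

\emph{Step 3: proof of \eqref{e:fin}.} The decrease $\Delta$ may be arbitrarily small, so we must compare the error with $\Delta$ itself. Let
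\[
\|v\|_y^2=\sum_qy_qX_q'(0)v_q^2,\qquad M=\|s^\star\|_y,\qquad R=\exp(3m).
\]
The interval $\mathcal I_q$ contains $0$, and its points satisfy $|\sigma|\le2\chi\delta+2\tau\le3m\tau$. By \eqref{e:lip},
\begin{equation}\label{e:R}
R^{-1}\le X_q'(\sigma)/X_q'(0)\le R\quad\text{for }\sigma\in\mathcal I_q .
\end{equation}
For the weights $\omega$ in \eqref{e:path} and \eqref{e:rec}, the $\omega$-orthogonal projectors $\Pi_\omega$ and $I-\Pi_\omega$ therefore have norm at most $R$ with respect to $\|\cdot\|_y$.

Taking $\mu=\mu(1)$ in \eqref{e:path} gives $\|s(t)-s(t')\|_y\le RM$, and in particular $\|d^1\|_y\le RM$. By \eqref{e:f} and Step~2, $\|f^k\|_y\le\frac12\|d^k\|_y$. Since $d^{k+1}=e^k+s(t_k)-s(t_{k+1})$, we get
\[
\|d^{k+1}\|_y\le\tfrac R2\|d^k\|_y+RM .
\]
As $R\ge2$, induction gives $\|d^k\|_y\le R^kM$. For $k=m+j$, equations \eqref{e:rec}--\eqref{e:d} now yield
\[
\|e^k-f^k\|_y\le R\|f^k\|_y\le2^{-2^j}R^{k+1}M .
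\]
On $X_q(\mathcal I_q)$, we have $\varphi_q'\le R/X_q'(0)$. Thus \eqref{e:gap}, \eqref{e:xerr} and \eqref{e:R} give
\[
G(x^k)-G(x^\star)\le\frac R2\sum_q\frac{y_q(x_q^k-x_q^\star)^2}{X_q'(0)}\le\frac{R^3}2\|e^k-f^k\|_y^2\le\frac12\,4^{-2^j}R^{2k+5}M^2 .
\]
On the other hand, \eqref{e:gap} with $x=\one$ and the substitution $u=X_q(\sigma)$ give
\[
\Delta=\sum_qy_q\int_{s_q^\star}^0(\sigma-s_q^\star)X_q'(\sigma)\,d\sigma\ge\frac{M^2}{2R}.
\]
Hence $G(x^k)+\Delta\le4^{-2^j}R^{2k+6}\Delta$. If $j\ge m+6$, then $j\ge7$ and
\[
\log R^{2k+6}=6m(m+j+3)\le6(j-6)(2j-3)\le2^j\log2 .
\]
The last inequality holds for $j=7$ and $j=8$, where its left side is $66$ and $156$. From then on, the left side less than doubles at each increment. So $G(x^k)+\Delta\le2^{-2^j}\Delta$, and Proposition~\ref{p:maj} completes the proof.
\end{proof}

\paragraph{Discussion}
Suppose that $C>0$ and $\beta<2$, and take the smallest $a,b$ in \eqref{e:ab}. For $\beta\le1$ and $E=0$, the update \eqref{e:MU} becomes
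\[
y^+=y\odot\left(\frac{C}{D+P-A^T\mu}\right)^{\eta},
\]
which is the formula of \cite{LGI}, now for arbitrary $A$. For $\beta=1$, the majorizer $G$ coincides with theirs for every penalty. For $\beta\in(1,2)$, it is an upper bound on theirs, but without constraints and penalty it still gives the full classical step $y^+=y\odot C/D$.

For $\beta\ge2$, any $b>0$ is allowed, and it keeps the iterate positive. Likewise, a zero $a_q$ can always be raised to a positive value, so that \eqref{e:m} applies.

Linear inequalities that hold strictly at $y$ are also covered. Add slack variables, with $g_q=0$ and any $a_q,b_q>0$. Their terms in $G$ are nonnegative, so Propositions~\ref{p:maj}--\ref{p:newton} remain valid.

\paragraph{Computational cost}
Forming $C$ and $D$ takes $\mathcal O(FNK)$ operations. For $\varepsilon\le\frac12$, a total of $2m+6+\lceil\log_2\log_2(1/\varepsilon)\rceil$ linear solves of size $J$ gives relative accuracy $\varepsilon$ in every entry and a decrease of at least $(1-\varepsilon)\Delta$, in exact arithmetic. The bound \eqref{e:m} involves $y$ only through $g$, $a$ and $b$. Without penalty, $g$ and the lower bounds in \eqref{e:ab} depend on $\widetilde H$ only through $W\widetilde H$, so small entries of $\widetilde H$ cause no slowdown by themselves.

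If no valid $m$ is known, one can try $m=1,2,4,\dots$ with $k_{\max}=2m+6$, discard runs that leave the domain of $X$, and accept the first output with $x>0$ and $G(x)<0$. When $\delta>0$, Proposition~\ref{p:newton} shows that this gives a feasible point with a smaller objective after $\mathcal O(1+\chi^2\delta/\tau)$ solves.

\subsection{Convergence of the iterates}

We now apply the exact update \eqref{e:MU} to $H$ and $W$ in turn, from a positive feasible pair. In this subsection, $y^i$ stacks both factors after $i$ iterations, and $Ay=c$ stacks both systems of constraints. The vectors $g^i,a^i,b^i,\mu^i$ stack the quantities used in the next two updates. Thus $y^{i+1}=y^i\odot x^i$, and
\begin{equation}\label{e:si}
s^i:=A^T\mu^i-g^i=a^i\odot(z^i-\one)+b^i\odot(\one-\one/z^i),\qquad z^i=(x^i)^{1/\eta}.
\end{equation}
We adapt two ideas from the analysis of entropic mirror descent by Chen and So \cite{CS}, see also \cite{CFS}: a square-root scaling in the \L ojasiewicz inequality, and the averaging of the optimality conditions.

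\begin{proposition}\label{p:conv}
Assume that the iterates stay in a compact set near which $\Psi$ is real analytic, and that the entries of $a^i,b^i$ stay in an interval $[\kappa,\kappa']$ with $\kappa>0$. Then $\sum_i\|y^{i+1}-y^i\|_2<\infty$, so $y^i$ converges to a feasible point $\bar y$. This limit is a KKT point in each of the following cases:
\begin{itemize}
\item[(a)] the columns of $A$ indexed by the support of $\bar y$ have the same rank as $A$;
\item[(b)] for all large $i$, $a^{i+1}\ge a^i$ and $b^{i+1}\ge\max(b^i,\ a^i,\ a^i\odot z^i)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $u^i=\sqrt{y^i}$ and $\rho_i=\|u^{i+1}-u^i\|_2$. By \eqref{e:dec},
\begin{equation}\label{e:H1}
\Psi(y^i)-\Psi(y^{i+1})\ge2\kappa\rho_i^2 .
\end{equation}
Hence $\rho_i\to0$. The two blocks of $g^i$ are partial gradients of $\Psi$ at points within $\mathcal O(\rho_i)$ of $y^{i+1}$. Therefore $g^i=\nabla\Psi(y^{i+1})+\mathcal O(\rho_i)$, and $g^i$ is bounded. By Proposition~\ref{p:mu}, $s^i$ is bounded. By \eqref{e:si}, the entries of $x^i$ then stay in a compact subset of $(0,\infty)$, and $|s_q^i|=\mathcal O(|(x_q^i)^{1/2}-1|)$. It follows that $u^{i+1}\odot s^i=\mathcal O(\rho_i)$.

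Let $\mathcal N$ be a finite union of closed balls that contains the iterates and near which $\Psi$ is analytic. Define $f(u)=\Psi(u\odot u)$ if $u\ge0$, $u\odot u\in\mathcal N$ and $A(u\odot u)=c$, and $f(u)=+\infty$ otherwise. On its domain, $f$ agrees with the smooth function $\Psi(u\odot u)-(\mu^i)^T(A(u\odot u)-c)$. Hence $f$ has at $u^{i+1}$ the Fr\'echet subgradient
\begin{equation}\label{e:H2}
2u^{i+1}\odot\big(\nabla\Psi(y^{i+1})-g^i-s^i\big)=\mathcal O(\rho_i).
\end{equation}
The function $f$ is subanalytic and continuous on its compact domain, so it has the \L ojasiewicz property \cite[Theorem 3.1]{BDL}. For such a function, a bounded sequence with the sufficient decrease \eqref{e:H1} and the subgradient bound \eqref{e:H2} has finite length \cite[Theorem 2.9]{ABS}. Thus $\sum_i\rho_i<\infty$, which proves the first claim.

We have $g^i\to\bar g:=\nabla\Psi(\bar y)$. On the support of $\bar y$, we have $x_q^i\to1$ and hence $s_q^i\to0$.

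In case (a), this forces $\mu^i$ to converge to some $\bar\mu$, so $s^i\to\bar s=A^T\bar\mu-\bar g$. If $\bar y_q=0$ and $\bar s_q>0$, then $x_q^i>1$ for large $i$, which contradicts $y_q^i\to0$. Hence $\bar s\le0$ and $\bar s\odot\bar y=0$, which are the KKT conditions.

In case (b), $a^i$ and $b^i$ converge, and $a_q^i\max(1,z_q^i)\le b_q^i+o(1)$. By \eqref{e:si},
\[
s_q^i-(a_q^i+b_q^i)\log z_q^i=\int_1^{z_q^i}(a_q^iw-b_q^i)\frac{w-1}{w^2}\,dw\le o(1).
\]
So $s_q^i\le\gamma_q\log(y_q^{i+1}/y_q^i)+o(1)$, where $\gamma_q=\lim_i(a_q^i+b_q^i)/\eta$. The logarithms telescope and $y_q^i$ is bounded above. Therefore $\limsup_n\frac1n\sum_{i<n}s_q^i\le0$ for every $q$.

Let $y'$ be feasible and $d=y'-\bar y$. Then $Ad=0$, and $d_q\ge0$ outside the support of $\bar y$. Consequently
\[
\bar g^Td=-\lim_{n\to\infty}\frac1n\sum_{i<n}(s^i)^Td\ge0 .
\]
On a polyhedron, this is equivalent to the KKT conditions.
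\end{proof}

The assumption on $\Psi$ holds for $\beta=2$ when the feasible set is bounded and the penalties are analytic near it. The same is true for $\beta\le1$ and $V>0$, since monotonicity then keeps $WH$ away from zero. For other $\beta$, we need to assume that $WH$ stays away from zero. In these situations, if $L$ stays bounded, the coefficients can be taken as the maximum of $\kappa$ and the lower bounds in \eqref{e:ab}.

Case (a) always holds for the disjoint constraints of \cite{LGI}. For arbitrary $A$, it holds when $c$ avoids a finite union of proper subspaces. Case (b) is a rule that the user can enforce for any $A$ and $c$. The smallest coefficients obeying it stay bounded, because $a_q^iz_q^i\le a_q^i+|s_q^i|$ and the bound on $s^i$ in Proposition~\ref{p:mu} does not involve $a^i,b^i$.

\section{Showcase 1: Simplex-structured $\beta$-NMF with $1<\beta<2$}\label{sec:simplex}

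Suppose that each column of $H$ must sum to one, that $\lambda=0$, and that $V$ has no zero column. Then $\chi=1$ and the columns decouple. For one column, \eqref{e:MU} with the smallest coefficients reads
\[
y_q^+=y_q\,\frac{2(1-\alpha_q)C_q}{S_q+\sqrt{S_q^2+4\alpha_q(1-\alpha_q)C_qD_q}},\qquad S_q=(1-\alpha_q)D_q-\alpha_qC_q-\mu .
\]
Each $\varphi_q$ is increasing and concave, so $\sum_qy_q^+$ is an increasing convex function of $\mu$ on the whole real line. The scalar Newton method thus converges from every starting point.

The footnote of \cite{LGI} concerns the case $\zeta=1$ of the update
\begin{equation}\label{e:bad}
y_q^+=y_q\left(\frac{C_q}{D_q-\mu}\right)^{\zeta},\quad\text{with }\mu<\min_qD_q\text{ such that }\sum_qy_q^+=1 .
\end{equation}
No majorizer can justify this update in general: it may increase the objective by an amount that no subsequent update of $W$ recovers.

\begin{proposition}\label{p:bad}
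Let $\beta\in(1,2)$ and $\zeta>0$. There are positive matrices $V,\widetilde H\in\R^{2\times4}$ and $W\in\R^{2\times2}$, with $\widetilde H^T\one=\one$, such that the matrix $H^+$ given by \eqref{e:bad} satisfies
\[
\min_{W'\ge0}D_\beta(V|W'H^+)>D_\beta(V|W\widetilde H).
\]
\end{proposition}

\begin{proof}
For $\sigma>0$, the function $f_\sigma(w)=d_\beta(1|w)+\sigma w^\beta/\beta$ has derivative $w^{\beta-2}((1+\sigma)w-1)$, so it is minimized at $1/(1+\sigma)$. Fix $\sigma=(1/3)^\beta+(2/3)^\beta<1$ and $w=1/(1+\sigma)$, and take
\[
V=\begin{pmatrix}1&\epsilon&\epsilon&\epsilon\\\epsilon&1&\epsilon&\epsilon\end{pmatrix},\quad
W=w\begin{pmatrix}1&\epsilon\\\epsilon&1\end{pmatrix},\quad
\widetilde H=\begin{pmatrix}1-\epsilon&\epsilon&1/3&2/3\\\epsilon&1-\epsilon&2/3&1/3\end{pmatrix}.
\]
Let $\epsilon\downarrow0$. Since $d_\beta$ is continuous on $[0,\infty)^2$, we have $D_\beta(V|W\widetilde H)\to2f_\sigma(w)$.

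In the first column, $[W\widetilde H]_{21}\sim2w\epsilon$, so $C\to(w^{\beta-1},0)$ and $D\to(w^\beta,0)$. For fixed $\mu<0$, the sum in \eqref{e:bad} tends to $(w^{\beta-1}/(w^\beta-\mu))^\zeta$. This limit is strictly increasing in $\mu$, and equals one at $\mu_0=w^\beta-w^{\beta-1}<0$. Hence the multiplier tends to $\mu_0$, and the updated column tends to $(1,0)^T$.

In the third column, $C\to0$, while $D_2-D_1$ has a positive limit. Since $\mu<D_1$, the second updated entry tends to zero, and this column also tends to $(1,0)^T$. By symmetry, $H^+\to(I_2\ \ I_2)$.

It follows that the minimizers $W'$ stay bounded. At any of their limit points, the limiting divergence is at least $f_1(W'_{11})+f_1(W'_{22})$, because $V\to(I_2\ \ 0)$. Therefore
\[
\liminf_{\epsilon\downarrow0}\ \min_{W'\ge0}D_\beta(V|W'H^+)\ge2f_1(1/2)>2f_\sigma(1/2)\ge2f_\sigma(w),
\]
and every small enough $\epsilon$ gives the required example.
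\end{proof}

\section{Showcase 2: Prescribed row and column sums}\label{sec:transport}

In soft clustering with given cluster sizes, one imposes $H^T\one=\one$ and $H\one=\pi$, where $\pi>0$ and $\one^T\pi=N$. Every entry appears in two constraints, so this model is outside the scope of \cite{LGI}. The matrix $\pi\one^T/N$ is a positive feasible starting point.

After one row-sum constraint is deleted, $A$ is the reduced incidence matrix of the complete bipartite graph with sides of sizes $K$ and $N$. Its bases are the spanning trees. The vector $A_B^{-1}A_q$ has entries $\pm1$ on the path of the tree that joins the endpoints of edge $q$, and zeros elsewhere. This path has at most $2K-1$ edges, so $\chi\le2K-1$. For $a>0$, Proposition~\ref{p:newton} therefore applies with
\[
m=1+\left\lfloor\frac{16(2K-1)^2\,\delta}{\min_q\sqrt{a_qb_q}}\right\rfloor,
\]
which has no explicit dependence on $N$. The block of $A\Omega A^T$ corresponding to the column sums is diagonal. Eliminating it leaves a system of size $K-1$, so each step costs $\mathcal O(K^2N)$ operations when $K\le N$. This holds for every $\beta$ and every penalty satisfying Assumption~\ref{a:phi}, including the log-determinant penalty of \cite[Section 4]{LGI}.

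\section{Extension to overlapping power constraints}\label{sec:power}

We now replace the constraints in \eqref{e:prob} with $Ah^p=c$, where $p>0$ and the power is entrywise. For example, one may fix the $\ell_p$ norms of both the rows and the columns of a factor. These constraints are linear in $h^p$, so it suffices to establish \eqref{e:FI} in that variable. To do so, we merge exponents, as in \cite{YO}.

Write $P^\pm=\max(\pm P,0)$. Let $\ell_+=\max(\beta,1,p)$ if $E=0$, and $\ell_+=\max(\beta,2,p)$ otherwise. Let $\ell_-=\min(\beta-1,1,p,\ell_+-p)$, and set
\[
\bar\eta=\frac p{\ell_+-\ell_-},\quad\bar\theta=\frac{\ell_+-p}{\ell_+-\ell_-},\quad
\bar C=\frac{C+P^-+E}{p\,y^{p-1}},\quad\bar D=\frac{D+P^++E}{p\,y^{p-1}} .
\]

\begin{proposition}\label{p:power}
Let $\beta\in\R$, $p>0$, and let $y>0$ satisfy $Ay^p=c$. Then Propositions~\ref{p:maj}--\ref{p:newton} hold for the objective $\bar h\mapsto\psi(\bar h^{1/p})$ and the constraints $A\bar h=c$, with $(y,C,D,P,E,\theta,\eta)$ replaced by $(y^p,\bar C,\bar D,0,0,\bar\theta,\bar\eta)$.
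\end{proposition}

\begin{proof}
The integrand of \eqref{e:FI}, multiplied by $u$, is
\[
D_qu^{\max(\beta,1)}+P_q^+u+E_qu^2-C_qu^{\min(\beta-1,1)}-(P_q^-+E_q)u .
\]
Raise the exponents of the positive terms to $\ell_+$, and lower those of the negative terms to $\ell_-$. This increases the expression for $u\ge1$ and decreases it for $u\le1$, so \eqref{e:FI} is preserved. Substituting $v=u^p$ gives
\[
\psi(y\odot x)-\psi(y)\le\sum_qy_q^p\int_1^{x_q^p}\Big(\bar D_qv^{\bar\theta/\bar\eta}-\bar C_qv^{(\bar\theta-1)/\bar\eta}\Big)\,dv .
\]
We have $\bar\theta\in[0,1]$, $\bar\eta\in(0,1]$, $\bar C\ge0$ and $\bar D>0$, and $\bar D-\bar C$ is the gradient in the new variable. The three proofs use no other property of the objective.
\end{proof}

For instance, let $p=2$, $\beta\le2$, $\lambda=0$ and $C>0$. The smallest coefficients give
\[
y^+=y\odot\left(\frac C{D-2y\odot A^T\mu}\right)^{1/\max(2,\,3-\beta)},
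\]
and exactly one $\mu$ with positive denominators makes $y^+$ feasible. In comparison, \cite[Section 5]{LGI} treats $\beta=1$ with disjoint $\ell_2$ constraints, and looks for a positive multiplier. As that multiplier tends to zero, their update tends to the unconstrained MU, which is finite. A positive root therefore exists there only when the unconstrained MU exceeds the prescribed norm. Proposition~\ref{p:power} has no such restriction.

\section{Conclusion}

One closed-form MU handles every $\beta$-divergence, every penalty satisfying Assumption~\ref{a:phi}, and overlapping linear or power constraints. Its multipliers are unique, and an explicit number of linear solves gives exact feasibility and descent.

Our results are theoretical, and we have not compared running times with other solvers. Two questions remain. The bound \eqref{e:m} is quadratic in $\chi$, which can be large for unstructured constraints, and a logarithmic dependence would be preferable. We also do not know whether rule (b) in Proposition~\ref{p:conv} is needed at degenerate limit points.

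\appendix
\section{A uniform bound on weighted projections}\label{app}

The boundedness of $\Pi_\omega$ is due to Dikin \cite{Dik}, Stewart \cite{Ste} and Todd \cite{Tod}. For completeness, we give the proof by convex combinations, as in \cite{BT}.

\begin{lemma}
Inequality \eqref{e:chi} holds.
\end{lemma}

\begin{proof}
Cramer's rule and the Cauchy--Binet formula give
\[
(A\Omega A^T)^{-1}A\Omega v=\sum_{B\text{ basis}}\nu_B\,A_B^{-T}v_B,\qquad\nu_B=\frac{\det(A_B)^2\prod_{q\in B}\omega_q}{\det(A\Omega A^T)} .
\]
The weights $\nu_B$ are positive and sum to one. Entry $q$ of $\Pi_\omega v$ is thus a convex combination of the numbers $(A_B^{-1}A_q)^Tv_B$, each of absolute value at most $\chi\|v\|_\infty$.
\end{proof}

\end{document}
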